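\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{exmp}{Example}
\DeclareMathOperator{\vect}{vec}

\begin{document}

\title{A Short Proof of the Error Bound for Structured FISTA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Structured FISTA (sFISTA), due to Chen, Nagy, Xi and Yu, solves a Tikhonov
regularized deblurring problem after replacing the blurring matrix $A$ by a sum
$A_s$ of Kronecker products. Their main theorem bounds the objective error after
$k$ steps by the usual $O(1/k^2)$ term of FISTA plus a multiple of
$\|A-A_s\|_F$. We give a short, self-contained proof with the same leading term
and an explicit multiple, for any regularization parameter $\lambda>0$ and any
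Lipschitz constant $L\ge\|A_s\|_2^2$. It rests on one triangle inequality and
one identity between real numbers. It does not use the general convergence
theorem for FISTA, a bound on the iterates, a perturbation bound for the
minimizer, or the original hypothesis on $A^TA_s+\lambda^2I$. For
$L=\|A\|_2^2$, which need not be a Lipschitz constant for the approximate
problem, we show that a bound of the same form holds for all initial points if
and only if $3\|A_s\|_2^2\le4L+\lambda^2$.
\end{abstract}

\noindent\textbf{Key words.} image restoration, Tikhonov regularization,
Kronecker product approximation, structured FISTA, error analysis

\section{Introduction}\label{sec:intro}

In image restoration one observes a blurred and noisy $m\times n$ image $B$ and
tries to recover the scene behind it. Stacking the columns of $B$ gives a vector
$b=\vect(B)$ of length $N=mn$, and the blur is described by a matrix
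$A\in\mathbb R^{N\times N}$ built from a point spread function (PSF). As $A$
tends to be nearly singular, one fixes $\lambda>0$ and looks for the unique
minimizer $x^*$ of the Tikhonov functional
\begin{equation}\label{eq:Phi}
\Phi(x)=\frac12\|Ax-b\|_2^2+\frac{\lambda^2}{2}\|x\|_2^2 .
\end{equation}

One method for this task is FISTA, the extension by Beck and Teboulle \cite{BT}
of Nesterov's accelerated gradient method \cite{Nes}. Its main expense is
multiplication by $A$ and $A^T$. For a spatially invariant blur, these products
can be replaced by products with small structured matrices, using an
approximation \cite{KN,NNP}
\begin{equation}\label{eq:As}
A_s=\sum_{i=1}^sK_i\otimes H_i,\qquad
K_i\in\mathbb R^{n\times n},\quad H_i\in\mathbb R^{m\times m},\qquad
\epsilon_s=\|A-A_s\|_F .
\end{equation}
The sFISTA method of Chen, Nagy, Xi and Yu \cite{CNXY} runs FISTA, in matrix
form, on
\begin{equation}\label{eq:Phis}
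\Phi_s(x)=\frac12\|A_sx-b\|_2^2+\frac{\lambda^2}{2}\|x\|_2^2 ,
\end{equation}
whose minimizer we denote by $x_s^*$. The method takes as input a Lipschitz
constant $L$ for the gradient of the first term of \eqref{eq:Phis}, that is, a
number $L\ge\|A_s\|_2^2$. Assuming a lower bound on the singular values of
$A^TA_s+\lambda^2I$, Theorem~3.3 of \cite{CNXY} states that the iterates
$\tilde x_k$ satisfy
\begin{equation}\label{eq:main}
|\Phi(\tilde x_k)-\Phi(x^*)|\le
\frac{2L\|\tilde x_0-x_s^*\|_2^2}{(k+1)^2}+c_0\epsilon_s,\qquad k\ge1,
\end{equation}
with $c_0>0$ independent of $k$.

The only earlier proof of \eqref{eq:main} known to us is the one in
\cite{CNXY}. It splits the error into three parts. The first is estimated using
boundedness of the iterates, which is not proved there. The second is handled by
the convergence theorem for general convex problems \cite[Theorem~4.4]{BT}. For
the third, the two systems of normal equations are compared and
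$A^TA_s+\lambda^2I$ is inverted to bound $\|x_s^*-x^*\|_2$; that bound is then
turned into one for the optimal values.

We replace all of this by two lemmas of a few lines each. Lemma~\ref{lem:compare}
observes that $\Phi$ and $\Phi_s$ agree up to a \emph{factor}
$(1+\epsilon_s/\lambda)^2$ on the whole space. There is then no need to locate
the iterates or the minimizers, and the singular value hypothesis disappears.
Lemma~\ref{lem:scalar} obtains the $O(1/k^2)$ term from a scalar identity, so
that the theorem of Beck and Teboulle is not needed either.

Several of our tools are borrowed. Writing a Tikhonov functional as the squared
length of a stacked residual is classical \cite{Bj}. The auxiliary sequence and
the $t_k^2$-weighted energy in Lemma~\ref{lem:scalar} are adapted from
\cite{BT}; see \cite[Appendix~A]{BM} for a compact recent version of that
argument. We change one weight so that it depends on the eigenvalue. The
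proximal gradient inequality then gives way to the standard identity for the
square of a convex combination, which is common in Lyapunov analyses (see, e.g.,
\cite[Fact~2.4]{LW}). Neubauer \cite{Neu} and Kindermann \cite{Kin} studied
Nesterov's method on linear problems through its residual polynomials. In
particular, for momentum coefficients of the form $(k-1)/(k+\beta)$, estimates
of the same type as Lemma~\ref{lem:scalar} are derived in \cite{Kin} from bounds
for Gegenbauer polynomials.

Section~\ref{sec:kron} treats the error caused by replacing $A$ with $A_s$.
Section~\ref{sec:sfista} proves \eqref{eq:main} and then, as a supplement,
settles the choice $L=\|A\|_2^2$, which also appears in \cite{CNXY}.
Section~\ref{sec:example} exhibits a blur for which that choice fails, and
Section~\ref{sec:conclusion} concludes.

\section{Kronecker Approximation}\label{sec:kron}

The factors in \eqref{eq:As} are usually computed from a weighted singular value
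decomposition of the PSF \cite{KN,NNP}. Our proof applies to arbitrary factors,
since it uses only $\|A-A_s\|_2\le\epsilon_s$. Throughout, $\lambda>0$ and
\begin{equation}\label{eq:eta}
\eta=\Bigl(1+\frac{\epsilon_s}{\lambda}\Bigr)^2-1
=\frac{2\lambda+\epsilon_s}{\lambda^2}\,\epsilon_s .
\end{equation}

\begin{lemma}\label{lem:compare}
For every $x\in\mathbb R^N$,
\[
0\le\Phi(x)-\Phi(x^*)\le(1+\eta)\bigl(\Phi_s(x)-\Phi_s(x_s^*)\bigr)
+\eta\|b\|_2^2 .
\]
\end{lemma}

\begin{proof}
The vectors $(Ax-b,\lambda x)$ and $(A_sx-b,\lambda x)$ in $\mathbb R^{2N}$ have
lengths $\sqrt{2\Phi(x)}$ and $\sqrt{2\Phi_s(x)}$. Both lengths are at least
$\lambda\|x\|_2$, and by the triangle inequality they differ by at most
$\epsilon_s\|x\|_2$. So each is at most $1+\epsilon_s/\lambda$ times the other:
\[
\Phi(x)\le(1+\eta)\Phi_s(x),\qquad \Phi_s(x)\le(1+\eta)\Phi(x).
\]
Minimizing both sides of the second inequality gives
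$\Phi(x^*)\ge\Phi_s(x_s^*)/(1+\eta)\ge(1-\eta)\Phi_s(x_s^*)$. Subtract this from
the first inequality and use $2\Phi_s(x_s^*)\le2\Phi_s(0)=\|b\|_2^2$.
\end{proof}

It remains to see how fast sFISTA decreases $\Phi_s$.

\section{Structured FISTA}\label{sec:sfista}

We first reduce the iteration to a scalar recurrence, and then estimate that
recurrence. The proof of \eqref{eq:main} is completed in
Section~\ref{sec:error}; Section~\ref{sec:L} is not needed for it.

\subsection{The iteration and its residual polynomials}\label{sec:iter}

Starting from $Y_1=X_0\in\mathbb R^{m\times n}$ and $t_1=1$, sFISTA
\cite[Algorithm~2]{CNXY} computes, for $k\ge1$,
\begin{gather*}
X_k=\frac1{L+\lambda^2}\Bigl(LY_k-\sum_{j=1}^sH_j^T
\Bigl(\sum_{i=1}^sH_iY_kK_i^T-B\Bigr)K_j\Bigr),\\
t_{k+1}=\frac{1+\sqrt{1+4t_k^2}}2,\qquad
\beta_k=\frac{t_k-1}{t_{k+1}},\qquad
Y_{k+1}=X_k+\beta_k(X_k-X_{k-1}).
\end{gather*}
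Put $t_0=0$, which is consistent with the recurrence. From
$2t\le\sqrt{1+4t^2}\le2t+1$ for $t\ge0$ we get
\begin{equation}\label{eq:t}
t_k\ge\frac{k+1}2\quad(k\ge1),\qquad 0\le t_{k+1}-1\le t_k\quad(k\ge0).
\end{equation}

Let $\tilde x_k=\vect(X_k)$ and $y_k=\vect(Y_k)$. Since
$\vect(HYK^T)=(K\otimes H)\vect(Y)$, the double sum above vectorizes to
$A_s^T(A_sy_k-b)$. The normal equations $A_s^Tb=(A_s^TA_s+\lambda^2I)x_s^*$ then
give
\[
\tilde x_k-x_s^*=M(y_k-x_s^*),\qquad M=\frac{LI-A_s^TA_s}{L+\lambda^2}.
\]
Hence $\tilde x_k-x_s^*=p_k(M)(\tilde x_0-x_s^*)$, where the polynomials
$p_k=p_k(q)$ are defined by
\begin{equation}\label{eq:p}
p_{-1}=p_0=1,\qquad
p_{k+1}=q\Bigl(p_k+\frac{t_k-1}{t_{k+1}}(p_k-p_{k-1})\Bigr)\quad(k\ge0).
\end{equation}
Let $q_1,\dots,q_N$ be the eigenvalues of the symmetric matrix $M$, and let
$z_1,\dots,z_N$ be the coordinates of $\tilde x_0-x_s^*$ in a corresponding
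orthonormal eigenbasis. The quadratic $\Phi_s$ has Hessian $(L+\lambda^2)(I-M)$,
so
\begin{equation}\label{eq:gap}
\Phi_s(\tilde x_k)-\Phi_s(x_s^*)
=\frac{L+\lambda^2}{2}\sum_{j=1}^N(1-q_j)\,p_k(q_j)^2z_j^2 .
\end{equation}

\subsection{Error analysis}\label{sec:error}

The next lemma bounds each term of \eqref{eq:gap}.

\begin{lemma}\label{lem:scalar}
If $0\le q\le1$, then $(1-q)\,t_k^2\,p_k(q)^2\le q^{k+1}$ for all $k\ge0$.
\end{lemma}

\begin{proof}
Set $u_k=t_kp_k-(t_k-1)p_{k-1}$ and $E_k=(1-q)t_k^2p_k^2+qu_k^2$, so that
$E_0=q$. With $w=(t_{k+1}-1)p_k$, the recurrence \eqref{eq:p} gives
\[
t_{k+1}p_{k+1}=q(u_k+w),\qquad u_{k+1}=t_{k+1}p_{k+1}-w=qu_k-(1-q)w .
\]
When we substitute these into $E_{k+1}$, the cross terms cancel:
\[
E_{k+1}=q\Bigl[q(1-q)(u_k+w)^2+\bigl(qu_k-(1-q)w\bigr)^2\Bigr]
=q\bigl[(1-q)w^2+qu_k^2\bigr].
\]
By \eqref{eq:t}, $w^2\le t_k^2p_k^2$. Thus $E_{k+1}\le qE_k$, and
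$(1-q)t_k^2p_k^2\le E_k\le q^{k+1}$.
\end{proof}

The two lemmas together yield the theorem of Chen, Nagy, Xi and Yu, with no
assumption on $A^TA_s+\lambda^2I$.

\begin{theorem}\label{thm:main}
Let $\lambda>0$ and $L\ge\|A_s\|_2^2$. Let $\tilde x_k$ be the sFISTA iterates
from any initial point, and put $D=\|\tilde x_0-x_s^*\|_2$. Then for all
$k\ge1$,
\begin{equation}\label{eq:thm}
|\Phi(\tilde x_k)-\Phi(x^*)|\le\frac{2LD^2}{(k+1)^2}+c_0\epsilon_s,
\qquad
c_0=\frac{2\lambda+\epsilon_s}{\lambda^2}\Bigl(\frac{LD^2}2+\|b\|_2^2\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
Since $L\ge\|A_s\|_2^2$, we have $0\le q_j\le L/(L+\lambda^2)<1$. By
\eqref{eq:gap}, Lemma~\ref{lem:scalar} and \eqref{eq:t},
\begin{equation}\label{eq:rate}
\Phi_s(\tilde x_k)-\Phi_s(x_s^*)
\le\frac{L+\lambda^2}{2t_k^2}\sum_{j=1}^Nq_j^{k+1}z_j^2
\le\frac{LD^2}{2t_k^2}\le\frac{2LD^2}{(k+1)^2}=:R_k .
\end{equation}
As $R_k\le LD^2/2$, Lemma~\ref{lem:compare} and \eqref{eq:eta} give
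\[
0\le\Phi(\tilde x_k)-\Phi(x^*)\le R_k+\eta\bigl(R_k+\|b\|_2^2\bigr)
\le R_k+c_0\epsilon_s .\qedhere
\]
\end{proof}

The constant $c_0$ does not depend on $k$; if it is zero, any positive number can
replace it. It also stays bounded as $\epsilon_s\to0$ with the other data fixed,
because $\lambda^2\|x_s^*\|_2^2\le2\Phi_s(0)$ gives
$D\le\|\tilde x_0\|_2+\|b\|_2/\lambda$. Keeping the factor $q_j^k$ in
\eqref{eq:rate} shows, in addition, that the first term of the bound
\eqref{eq:thm} may be multiplied by $\bigl(L/(L+\lambda^2)\bigr)^k$.

\begin{remark}
Under the same assumptions one can also take
\[
c_0=r\bigl((\|A\|_2+\|A_s\|_2)r+2\|b\|_2\bigr),\qquad
r=\max\{\|x^*\|_2,\ \|x_s^*\|_2+D\}.
\]
This constant has no factor $1/\lambda$ and is controlled by the norms that
\cite{CNXY} treats as bounded. To obtain it, note that for $0<q\le1$ the bound
$E_k\le q$ gives $|u_k|\le1$. For $k\ge1$, $p_k$ is a convex combination of
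$u_k$ and $p_{k-1}$, so $|p_k|\le1$; this is also clear for $q=0$. Hence $x^*$
and all the $\tilde x_k$ lie in the ball $\|x\|_2\le r$. On that ball, as in
\cite[(3.10)]{CNXY},
\[
|\Phi(x)-\Phi_s(x)|
=\tfrac12\bigl|\langle(A-A_s)x,\,(A+A_s)x-2b\rangle\bigr|
\le\tfrac12c_0\epsilon_s .
\]
Therefore $\Phi(\tilde x_k)-\Phi(x^*)\le\Phi_s(\tilde x_k)-\Phi_s(x^*)
+c_0\epsilon_s\le R_k+c_0\epsilon_s$.
\end{remark}

\subsection{The choice of the Lipschitz constant}\label{sec:L}

Algorithm~2 of \cite{CNXY} asks for a Lipschitz constant for the approximate
problem, and the appeal to \cite{BT} in that paper requires one. This is the
hypothesis of Theorem~\ref{thm:main}. However, the text following (3.3) in
\cite{CNXY} identifies this constant with $\lambda_{\max}(A^TA)=\|A\|_2^2$,
which can be smaller than $\|A_s\|_2^2$. In that case $M$ has negative
eigenvalues. The formulas of Section~\ref{sec:iter} remain valid, and they show
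exactly when \eqref{eq:main} survives.

\begin{theorem}\label{thm:L}
Let $\lambda>0$, and run sFISTA with $L=\|A\|_2^2$.
\begin{enumerate}
\item[(i)] If $3\|A_s\|_2^2\le4L+\lambda^2$, then \eqref{eq:thm} holds for every
initial point and every $k\ge1$, with $c_0$ increased by $(1+\eta)\|A_s\|_2D^2$.
\item[(ii)] If $3\|A_s\|_2^2>4L+\lambda^2$, then $\Phi(\tilde x_k)\to\infty$ for
every initial point outside a certain affine hyperplane.
\end{enumerate}
\end{theorem}

\begin{proof}
The condition in (i) says that $q_j\ge-1/3$ for all $j$. For $q<0$ put
$f_k=(-1)^kp_k(q)$. By \eqref{eq:p},
\[
f_1=|q|,\qquad f_2=q^2,\qquad
f_{k+1}=|q|\bigl((1+\beta_k)f_k+\beta_kf_{k-1}\bigr)\quad(k\ge2).
\]
For $k\ge1$ we have $0\le(t_k-1)/(t_k+1)\le\beta_k<1$. So $f_k>0$ and
$\beta_k\to1$.

(i) If $-1/3\le q<0$, induction gives $f_k\le|q|$ for $k\ge1$, and hence
$(1-q)p_k^2\le\frac43q^2\le|q|$. Every negative $q_j$ satisfies
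\[
(L+\lambda^2)|q_j|\le\|A_s\|_2^2-\|A\|_2^2\le2\|A_s\|_2\,\epsilon_s .
\]
The terms of \eqref{eq:gap} with $q_j<0$ therefore contribute at most
$\|A_s\|_2D^2\epsilon_s$. The others contribute at most $R_k$, as in
\eqref{eq:rate}. Now apply Lemma~\ref{lem:compare} as before.

(ii) Choose $j$ with $q=q_j<-1/3$. There is a $\gamma>1$ such that
$|q|(1+2\beta_k)\ge\gamma$ for all large $k$, and then
$f_{k+1}\ge\gamma\min\{f_k,f_{k-1}\}$. This minimum thus grows by a factor of at
least $\gamma$ every two steps, so $f_k\to\infty$. Outside the hyperplane
$z_j=0$ we get $\|\tilde x_k-x_s^*\|_2\ge f_k|z_j|\to\infty$, and
$\Phi(\tilde x_k)\ge\frac{\lambda^2}2\|\tilde x_k\|_2^2\to\infty$.
\end{proof}

Case (i) applies whenever $\epsilon_s\le0.15\|A\|_2$, since $3(1.15)^2<4$. The
threshold $1-q\le4/3$ is not a new phenomenon: it is the limit, as $\beta\to1$,
of the familiar bound $2(1+\beta)/(1+2\beta)$ on the normalized step size for
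constant momentum $\beta$; cf.\ \cite[Section~1.2]{LW}.

\section{An Example}\label{sec:example}

Case (ii) of Theorem~\ref{thm:L} does occur for a nonnegative PSF and its
optimal Kronecker approximation. The following instance can be checked by hand.

\begin{exmp}
Take $10\times10$ images, zero boundary conditions, and a PSF consisting of $17$
ones arranged as a plus sign with arms of length four. Let
$T\in\mathbb R^{10\times10}$ have entries $T_{ij}=1$ for $1\le|i-j|\le4$ and
zeros elsewhere. Then
\[
A=I\otimes I+T\otimes I+I\otimes T
=\tfrac15(3I+T)\otimes(3I+T)-\tfrac15(2I-T)\otimes(2I-T).
\]
The matrix $T$ has zero trace and $60$ ones. Hence $3I+T$ and $2I-T$ are
orthogonal in the Frobenius inner product, with squared norms $150$ and $100$.
The isometric rearrangement $K\otimes H\mapsto\vect(K)\vect(H)^T$ of \cite{VP}
turns the last expression into a singular value decomposition with singular
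values $30$ and $20$. The Kronecker product nearest to $A$ in the Frobenius
norm, which is the approximation of \cite{KN,CNXY} for $s=1$, is therefore
\[
A_1=\tfrac15(3I+T)\otimes(3I+T).
\]

Let $\tau$ be the largest eigenvalue of $T$. Since $T$ is symmetric with
nonnegative entries, $\tau=\|T\|_2$, and the Rayleigh quotient of the all-ones
vector gives $\tau\ge6$. In particular $(\tau-2)^2\ge1+2\tau$, so
\[
\|A\|_2=1+2\tau\ge13,\qquad
\|A_1\|_2=\frac{(3+\tau)^2}5=\|A\|_2+\frac{(\tau-2)^2}5\ge\frac65\|A\|_2 .
\]
With $L=\|A\|_2^2$ we obtain $3\|A_1\|_2^2-4L\ge0.32L>49$. By
Theorem~\ref{thm:L}, for every $0<\lambda\le7$ the iteration diverges from
almost every initial point.
\end{exmp}

In this example $A^TA_1+\lambda^2I$ is nonsingular for all but finitely many
$\lambda$. The singular value hypothesis of \cite{CNXY} thus cannot replace a
condition linking $L$ to $A_s$.

\section{Conclusion}\label{sec:conclusion}

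For $\lambda>0$ and $L\ge\|A_s\|_2^2$, the error bound for sFISTA follows from a
multiplicative comparison of the two Tikhonov functionals and a scalar energy
identity. The argument keeps the leading term of \cite{CNXY}, makes $c_0$
explicit and drops the singular value hypothesis. For $L=\|A\|_2^2$, a bound of
the same form holds for all initial points precisely when
$3\|A_s\|_2^2\le4L+\lambda^2$. Like the theorem it reproves, the argument
concerns the unconstrained quadratic model. The reduction to a scalar recurrence
does not apply to constraints or to nonsmooth penalties.

\end{document}
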